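# On the sparsity up to which the error of a sparse estimate can be certified

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times m$ matrix with $m>n$, and let $\hat s$ be an approximately sparse solution of $As=x$. Babaie-Zadeh, Jutten and Mohimani bounded the distance from $\hat s$ to the unknown $k$-sparse solution $s_0$ by a constant of the dictionary times the $(k+1)$th largest magnitude in $\hat s$. For Gaussian dictionaries, no efficient way to bound such constants is known beyond $k\approx\sqrt n$. Does having $\hat s$ in hand make the error easier to certify? We show that it does, provided that a rough bound on some norm $\|s_0\|_p$ is available. We construct a polynomial-time error bound that is valid for every dictionary. For Gaussian dictionaries with $m$ proportional to $n$, and estimates of bounded dynamic range, it applies up to
$$k\asymp n^{\min\{(p+2)/(p+4),\,3/4\}}/\sqrt{\ln n}.$$
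We then prove a converse for low-degree polynomials. It matches this range up to the factor $\sqrt{\ln n}$, for every $p$, and also matches its dependence on the looseness of the norm bound.

## I. Introduction and problem statement

Sparse solutions of an underdetermined system
$$As=x,\qquad A\in\mathbb R^{n\times m},\quad m>n, \tag{1}$$
are usually computed by algorithms whose output is only approximately sparse. Suppose that (1) has a solution $s_0$ with $\|s_0\|_0\le k$, and that we are given another solution $\hat s$. Let $h(i,\hat s)$ be the $i$th largest magnitude among its entries. Babaie-Zadeh, Jutten and Mohimani [1] proved that, if $2k<\operatorname{spark}(A)$, then
$$\|\hat s-s_0\|_2\le \bar\gamma'_{2k}(A)\,h(k+1,\hat s). \tag{2}$$
Their constant is built from the ratios $\sigma_{\max}(A_{S^c})/\sigma_{\min}(A_S)$, maximized over all sets $S$ of at most $2k$ columns. Inequality (2) holds however $\hat s$ was obtained. As its authors point out, though, the constant is intractable to compute.

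Later work has confirmed this difficulty. Restricted isometry constants are NP-hard to compute [2]. Computable substitutes, based on coherence [3], [4] or on convex programming [5], stop at about $k=\sqrt n$. For random matrices, there is evidence from planted subgraph problems [6] and from low-degree polynomials [7] that restricted isometry cannot be certified beyond that level.

These negative results concern statements about all sparse vectors at once. The user of (2) needs a statement about one estimate, and its large entries single out one partition of the dictionary. We therefore ask: *up to which sparsity can the error of a given $\hat s$ be certified in polynomial time?* By "certified" we mean that the reported bound is correct for every dictionary. Randomness is used only to show that the bound is usually small.

We allow prior knowledge of the form $\|s_0\|_p\le L$, where $0<p\le\infty$. When $m$ is proportional to $n$ and $L$ is a large constant times $k^{1/p}h(k,\hat s)$, we obtain the following thresholds, up to a factor $\sqrt{\ln n}$.

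| Prior knowledge about $s_0$ | Threshold for $k$ |
|---|---|
| sparsity only | $n^{1/2}$ |
| a bound on $\Vert s_0\Vert_1$ | $n^{3/5}$ |
| a bound on $\Vert s_0\Vert_2$ | $n^{2/3}$ |
| a bound on $\Vert s_0\Vert_p$, $0<p\le4$ | $n^{(p+2)/(p+4)}$ |
| a bound on $\Vert s_0\Vert_p$, $4\le p\le\infty$ | $n^{3/4}$ |

Below the threshold we give an algorithm. Above it we prove an unconditional lower bound against low-degree polynomials, the model used in [7]. For arbitrary polynomial-time algorithms, this lower bound is evidence and not a proof.

Certificates attached to a single solution have been studied before. The closest in purpose is the test of Gribonval, Figueras i Ventura and Vandergheynst [4], which still uses constants of the whole dictionary. Dual certificates [8] prove that a vector minimizes the $\ell^1$ norm, and the relaxations of [9], [10] prove optimality for sparse ridge regression. Optimality of these kinds does not exclude a distant sparse solution of somewhat larger norm, which an error bound must do. Our main tool is a certificate for sparse singular values, of the type studied by Diakonikolas, Hopkins, Pensia and Tiegel [11]. Our converse follows the strategy of quiet planting [12], [7], and is related to lower bounds for a sparse vector planted in a subspace [13].

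Section II recalls the coherence bound. Section III presents the new bound, and Section IV extends it to noisy systems. Section V treats random dictionaries, and Section VI proves the converse.

## II. A first bound

Let $S$ index the $k$ largest magnitudes of $\hat s$, with ties broken arbitrarily. Put
$$\mu=h(k,\hat s),\qquad \alpha=h(k+1,\hat s),\qquad B=A_{S^c}.$$
For matrices, $\|\cdot\|$ is the spectral norm. Define
$$\nu=\max_{a,b}|(A^TA-I)_{ab}|,\qquad \kappa=\lfloor 1/(2\nu)\rfloor .$$
If $\|y\|_0\le\kappa$, then
$$\|Ay\|_2^2\ge\|y\|_2^2-\nu\|y\|_1^2\ge\tfrac12\|y\|_2^2. \tag{3}$$
Suppose that $2k\le\kappa$. Applying (3) to the difference between $s_0$ and the restriction of $\hat s$ to $S$ gives
$$\|\hat s-s_0\|_2\le(1+\sqrt2\,\|A\|)\sqrt{m-k}\,\alpha. \tag{4}$$
This is the standard coherence argument [3], [4]. For Gaussian dictionaries it requires $k=O(\sqrt{n/\ln n})$. Like (2), it makes no use of $\mu$.

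## III. A bound based on a single partition

The new bound starts from a count. If $s_0$ has $j$ nonzero entries outside $S$, then it vanishes at $j$ or more positions of $S$, where $\hat s$ is large. Hence $j$ columns of $B$ must produce a large component in the known subspace spanned by $A_S$. Excluding this is a question about a matrix with only $k$ rows.

### A. Definitions and notations

**Definition 1.** For a $d\times N$ matrix $G=[g_1,\dots,g_N]$ and an integer $j\ge0$, let
$$\vartheta_j(G)^2=\max_Z\sum_{a=1}^N g_a^TZ_{aa}g_a.$$
The maximum is over positive semidefinite matrices $Z=(Z_{ab})_{0\le a,b\le N}$, with $d\times d$ blocks, such that
$$Z_{ab}=Z_{ab}^T,\qquad Z_{0a}=Z_{aa},\qquad \operatorname{tr}Z_{00}=1,\qquad \sum_{a=1}^N\operatorname{tr}Z_{aa}\le j .$$

**Lemma 1.** *If $\|u\|_0\le j$, then $\|Gu\|_2\le\vartheta_j(G)\|u\|_2$. Moreover, $\vartheta_j$ is nondecreasing in $j$ and is 1-Lipschitz in the Frobenius norm.*

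*Proof.* Let $w_0=1$, and let $w_1,\dots,w_N$ indicate the support of $u$. For every unit vector $y$, the blocks $Z_{ab}=w_aw_b\,yy^T$ are feasible. This proves the first claim. Monotonicity is clear. For feasible $Z$,
$$Z_{00}-Z_{aa}=Z_{00}-Z_{0a}-Z_{a0}+Z_{aa}\succeq0,$$
so $Z_{aa}\preceq I$. Thus $\vartheta_j$ is a supremum of seminorms bounded by the Frobenius norm. ∎

Assume $k<n$, and let the columns of $U$ be an orthonormal basis of the range of $A_S$. With $1/\infty=0$, put
$$\sigma=\sigma_{\min}(A_S),\quad \Sigma=\sigma_{\max}(B),\quad \theta_j=\vartheta_j(U^TB),\quad \phi_j=\max\{\kappa^{\frac12-\frac1p},\,j^{\frac12-\frac1p}\}.$$

**Definition 2.** The estimate $\hat s$ *passes the test* with parameters $(k,p,L)$ if $\sigma>0$, $\mu>0$, $\kappa\ge1$, $\theta_k\le\frac12$, and
$$2(1+2\Sigma)L\,\phi_j\,\theta_j\le\sigma\mu\sqrt j\qquad\text{for all }\kappa<j\le k. \tag{5}$$

### B. The upper bound

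**Theorem 1.** *Let $A$ be any dictionary. Let $s_0$ be a solution of (1) with $\|s_0\|_0\le k$ and $\|s_0\|_p\le L$. If a solution $\hat s$ passes the test, then*
$$\|\hat s-s_0\|_2\le\Big[1+\Sigma\Big(2+\frac4\sigma+K\Big)\Big]\sqrt{m-k}\,\alpha,\qquad K=\frac{4(1+2\Sigma)L}{\sigma\mu\,\kappa^{1/p}}. \tag{6}$$
*If $4\Sigma\sqrt{m-k}\,\alpha\le\sigma\mu\sqrt\kappa$, then $K$ may be replaced by $0$.*

**Remark 1.** The ratio $\Sigma/\sigma$ is the one introduced in [1]. Here it is evaluated only at the partition selected by $\hat s$.

**Remark 2.** The test requires at most $k$ semidefinite programs, of order at most $mk$. They are bounded and strictly feasible: take $Z=\mathbb E[ww^T]\otimes I/d$, with $w_0=1$ and the other $w_a$ independent Bernoulli variables of mean $1/(2N)$. They can therefore be solved to any inverse polynomial accuracy in polynomial time. Theorem 1 remains true with upper estimates in place of the $\theta_j$, and an additive error $1/n$ in $\theta_j^2$ does not affect Section V.

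### C. Proof

We first state the bound in terms of a residual.

**Proposition 1.** *Suppose that $\hat s$ passes the test, $\|s_0\|_0\le k$, $\|s_0\|_p\le L$, and $\|A_S\hat s_S-As_0\|_2\le r$. Then*
$$\|\hat s-s_0\|_2\le\sqrt{m-k}\,\alpha+(2+4/\sigma+K)\,r .$$
*If $4r\le\sigma\mu\sqrt\kappa$, then $K$ may be replaced by $0$.*

*Proof.* Put $v=\hat s_S-(s_0)_S$, $u=(s_0)_{S^c}$ and $j=\|u\|_0$. Then
$$\|A_Sv-Bu\|_2\le r,\qquad \|\hat s-s_0\|_2\le\sqrt{m-k}\,\alpha+\|u\|_2+\|v\|_2.$$
The vector $s_0$ vanishes at $j$ or more positions of $S$, so $\|v\|_2\ge\mu\sqrt j$. Multiplying the residual by $U^T$ and using Lemma 1, we get
$$\sigma\|v\|_2\le r+\theta_j\|u\|_2. \tag{7}$$

Write $u=u'+u''$, where $u'$ keeps the $\kappa$ largest magnitudes of $u$. Let $\Pi=I-UU^T$. By (3) and $\theta_k\le\frac12$,
$$\|\Pi Bu'\|_2^2=\|Bu'\|_2^2-\|U^TBu'\|_2^2\ge\tfrac14\|u'\|_2^2 .$$
Since $\|\Pi Bu\|_2\le r$, we have $\|u'\|_2\le2r+2\Sigma\|u''\|_2$. Therefore
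$$\|u\|_2\le2r+(1+2\Sigma)\|u''\|_2. \tag{8}$$

**Case 1** ($j\le\kappa$). Here $u''=0$. Equations (8) and (7) give $\|u\|_2\le2r$ and $\|v\|_2\le2r/\sigma$, which proves the claim with $K=0$.

**Case 2** ($j>\kappa$). We have $\|u''\|_2\le L\phi_j$. For $p\ge2$ this is Hölder's inequality. For $p<2$ it follows from $\|u''\|_\infty\le L\kappa^{-1/p}$ and $\|u''\|_2^2\le\|u''\|_\infty^{2-p}L^p$. Combining (5), (7) and (8),
$$\sigma\|v\|_2\le2r+\tfrac12\sigma\mu\sqrt j\le2r+\tfrac12\sigma\|v\|_2 .$$
Hence $\mu\sqrt j\le\|v\|_2\le4r/\sigma$. In particular, this case cannot occur if $4r\le\sigma\mu\sqrt\kappa$. Finally, $\phi_j\le\kappa^{-1/p}\sqrt j$, so (8) gives $\|u\|_2\le(2+K)r$. ∎

*Proof of Theorem 1.* Since $A_S\hat s_S-As_0=-B\hat s_{S^c}$, we may take $r=\Sigma\sqrt{m-k}\,\alpha$. ∎

## IV. The noisy case

The test does not involve $x$, so noise changes only the residual.

**Corollary 1.** *Replace the equations in Theorem 1 by $\|As_0-x\|_2\le\epsilon$ and $\|A\hat s-x\|_2\le\delta$. Then (6) holds with $(2+4/\sigma+K)(\epsilon+\delta)$ added to its right side.*

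*Proof.* Apply Proposition 1 with $r=\Sigma\sqrt{m-k}\,\alpha+\epsilon+\delta$. ∎

## V. Random dictionaries

From now on, $p\in(0,\infty]$ and $\beta>1$ are fixed, $m/n\to\beta$, and $n$ is sufficiently large. The positive constants $c,C$ depend only on $p$ and $\beta$, and may change from line to line. Let $\mathbb Q$ be the law of an $n\times m$ matrix with independent $N(0,1/n)$ entries.

### A. Review of some results on random matrices

A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For $d\le N$, the singular values of a standard Gaussian $d\times N$ matrix lie within $\sqrt d+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ [14].

For independent positive semidefinite random matrices $T_i$ of order $D$, it is shown in [15] that
$$\mathbb E\Big\|\sum_iT_i\Big\|\le2\Big\|\sum_i\mathbb ET_i\Big\|+C\ln(2D)\,\mathbb E\max_i\|T_i\|. \tag{9}$$

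We also need the following estimate. Up to a factor $d^{\varepsilon}$ and logarithms, and for a relaxation of higher degree, it is due to [11]. Appendix A proves it for the program of Definition 1.

**Lemma 2.** *Let $G$ be a standard Gaussian $d\times N$ matrix with $d\le N$ and $N\ge3$. With $\bar d=d+\ln N$,*
$$\mathbb E\,\vartheta_j(G)^2\le C\Big(j+\bar d+\sqrt{j\,\big(N+\bar d\sqrt N\ln N\big)}\Big).$$

### B. The range of sparsity

We measure the looseness of the prior bound by a number $R\ge1$, possibly depending on $n$, such that
$$L\le R\,k^{1/p}\,h(k,\hat s). \tag{10}$$
For $p=\infty$, this compares the allowed peak amplitude with the smallest retained entry. Define
$$\chi=\max\Big\{1,\ \frac12+\frac2p\Big\},\qquad k_*=\sqrt n\,\max\Big\{1,\ \Big(\frac{n^{1/4}}{R^2}\Big)^{1/\chi}\Big\}. \tag{11}$$

**Theorem 2.** *Let $A\sim\mathbb Q$ and $1\le k\le c\,k_*/\sqrt{\ln n}$. With probability tending to one, the test is passed simultaneously for all $\hat s$ and $L>0$ satisfying (10). On the same event, the bound of Theorem 1 is at most*
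$$C\sqrt m\;h(k+1,\hat s)$$
*whenever $h(k+1,\hat s)\le c\,(n\ln n)^{-1/4}\,h(k,\hat s)$.*

**Remark 1.** For bounded $R$, we have $k_*\asymp n^{\min\{(p+2)/(p+4),\,3/4\}}$. There is a polynomial gain over (4) as long as $R\le n^{1/8-\varepsilon}$.

**Remark 2.** The estimate and its support may depend on $A$ in any way. As in [1], nothing is assumed about the algorithm that produced it.

**Remark 3.** Condition (10) requires $\hat s$ to have $k$ large entries, where $k$ is also the assumed sparsity of $s_0$. This is what makes the count in Section III effective.

### C. Proof

For fixed $S$, the matrix $\sqrt n\,U^TB$ is standard Gaussian of size $k\times(m-k)$. Apply Lemmas 1 and 2 and Gaussian concentration with $t^2=4k\ln m$. A union bound shows that, with probability tending to one, all $S$ and all $j\le k$ satisfy
$$n\theta_j^2\le C\Big(k\ln n+\sqrt{j\,\big(n+(k+\ln n)\sqrt n\ln n\big)}\Big). \tag{12}$$
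Since $k\le k_*\le n^{3/4}$, the same union bound gives $\sigma\ge\frac12$ for all $S$. With probability tending to one we also have $\Sigma\le\|A\|\le C$ and, by Bernstein's inequality for the entries of $A^TA$,
$$\kappa\ge\kappa_0:=c_0\sqrt{n/\ln n}.$$
We work on the intersection of these events, and take $c<c_0$.

If $k\le\kappa_0$, then (5) is vacuous and (12) gives $\theta_k\to0$. So suppose that $k>\kappa_0$. Then $k_*>\sqrt n$, and hence $(k_*/\sqrt n)^\chi=n^{1/4}/R^2$. For $\kappa_0<j\le k$, inequality (12) simplifies to
$$\theta_j^2\le C\,n^{-3/4}\sqrt{jk\ln n}.$$
In particular $\theta_k^2\le Cc\le\frac14$ for small $c$.

For $\kappa<j\le k$, we have $j^{-1/2}\phi_j^2\le\max\{\kappa^{1/2-2/p},j^{1/2-2/p}\}$. Therefore, by (10),
$$
\begin{aligned}
\frac{L^2\phi_j^2\theta_j^2}{\mu^2j}
&\le CR^2n^{-3/4}\sqrt{\ln n}\;k\max_{\kappa_0\le i\le k}\Big(\frac ki\Big)^{\frac2p-\frac12}\\
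&\le CR^2n^{-1/4}\Big(\frac k{\kappa_0}\Big)^{\chi}\le C\Big(\frac c{c_0}\Big)^\chi .
\end{aligned}
$$
For small $c$ this implies (5).

Finally, the stated condition on $h(k+1,\hat s)$ gives $4\Sigma\sqrt m\,\alpha\le\sigma\mu\sqrt\kappa$. Thus we may take $K=0$ in (6). ∎

## VI. Tightness of the range of sparsity

### A. Definitions and notations

In this section $S=\{1,\dots,k\}$, the estimate $\hat s$ is the indicator vector of $S$, and $L=Rk^{1/p}$. Thus $\mu=1$, $\alpha=0$, and (10) holds.

**Definition 3.** A dictionary $A$ is *misleading* if there is a vector $s_0$ with
$$As_0=A\hat s,\qquad\|s_0\|_0\le k,\qquad\|s_0\|_p\le L,\qquad\|\hat s-s_0\|_2\ge n^{1/4}.$$

For $2k\le n$, a Gaussian dictionary is almost surely not misleading. On a misleading dictionary, every valid error bound is at least $n^{1/4}$. A procedure that certifies a smaller error for most Gaussian dictionaries must therefore distinguish $\mathbb Q$ from every law concentrated on misleading ones.

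### B. The lower bound

**Theorem 3.** *There is a constant $R_0=R_0(p,\beta)$ with the following property. Suppose that $R\ge R_0$, $k\le n/\ln n$ and $\lambda:=k/k_*\to\infty$. Then there are laws $\mathbb P$ on $n\times m$ matrices, and numbers $\varepsilon_n\to0$, such that:*

*a) A matrix drawn from $\mathbb P$ is misleading with probability at least $1-e^{-c\lambda\sqrt n}$.*

*b) Every polynomial $f$ of degree at most $c\lambda^2$ in the entries of the matrix satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\varepsilon_n\sqrt{\operatorname{Var}_{\mathbb Q}f}. \tag{13}$$

The theorem rules out polynomial certificates, in the sense of low-degree refutation [16].

**Corollary 2.** *Under the same assumptions, let $f$ have degree at most $c\lambda^2/2$, with $f\le0$ on all misleading dictionaries and $\mathbb E_{\mathbb Q}f^2=1$. Then $\mathbb E_{\mathbb Q}f\le o(1)$.*

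**Remark 1.** Theorems 2 and 3 involve the same $k_*$, so they match in both $p$ and $R$. If $k\ge n^\varepsilon k_*$, polynomials of degree up to $cn^{2\varepsilon}$ fail.

**Remark 2.** Taking $R=n^{1/8}$ gives $k_*=\sqrt n$. Discarding the norm bound can only make certification harder. Together with (4), this gives the first row of the table.

**Remark 3.** In [7], the rows of a Gaussian matrix are shrunk along a sparse direction. Here part of that direction would lie in the known set $S$, and shrinking would change the law of $A_S^TBB^TA_S$. We instead take a null vector that the Gaussian matrix already has, and rotate it into a sparse position. This leaves $A_S$ and $BB^T$ unchanged.

### C. Proof

*Step 1) Parameters.* Set $j=\lfloor\lambda\sqrt n/6\rfloor$ if $p\le4$, and $j=\lfloor k/6\rfloor$ if $p>4$. Then
$$6j\le k,\qquad j\ge\frac{\lambda\sqrt n}7,\qquad R^2j\Big(\frac kj\Big)^{\frac12+\frac2p}\ge\frac{\lambda n^{3/4}}7. \tag{14}$$
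The first two inequalities follow from $k\ge\lambda\sqrt n$. For $p\le4$, the third follows from $k/j\ge k_*/\sqrt n$ and (11). For $p>4$, it follows from $R^2k_*\ge n^{3/4}$.

Define
$$\ell=2\Big\lfloor\frac{m-k}{2j}\Big\rfloor,\qquad N=j\ell,\qquad V=c_1R\sqrt j\Big(\frac kj\Big)^{1/p},\qquad\tau=\sqrt{\frac j\lambda}\;n^{-3/4},$$
where $c_1=4^{-1/p}/2$. Then $N/n\to\beta$, and (14) gives
$$\frac1{\sqrt n}+\frac j{\sqrt k\,V^2}\le C\tau,\qquad N\ell^2\tau^4\le\frac C{\lambda^2},\qquad\frac N{\ell^2}\ge c\lambda^2. \tag{15}$$

*Step 2) A sparse direction.* Divide $N$ coordinates into $j$ groups of length $\ell$. Independently in each group, choose a uniform position in each half, and a uniform angle $\varphi$. Put $\sqrt\ell\cos\varphi$ and $\sqrt\ell\sin\varphi$ at these positions, and zero elsewhere. Call the resulting vector $z$.

Each group is symmetrically distributed, has identity covariance, and has norm $\sqrt\ell$. The unit vector $\xi=z/\sqrt N$ satisfies $\|\xi\|_0\le2j$ and $\|\xi\|_\infty\le j^{-1/2}$.

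*Step 3) The law $\mathbb P$.* Draw $A=[A_S,F,F']\sim\mathbb Q$, where $F$ has $N$ columns, and put $T=F^\dagger A_S$. By the singular value bounds of Section V-A, $\|T\|\le C$ except with probability $e^{-cn}$.

Independently, draw $v\in\{0,\pm1\}^k$ with independent entries, each nonzero value having probability $3j/k$. Given $A$ and $v$, draw $w$ uniformly from the unit sphere of $\ker F$. Put
$$u=Tv+Vw,\qquad y=u/\|u\|_2.$$
Then $Fu=A_Sv$. Also $Tv\perp\ker F$, so $\|u\|_2\ge V$.

For an orthogonal $N\times N$ matrix $O$, write $A^O=[A_S,FO^T,F']$. For each fixed $O$,
$$(A^O,Oy)\ \text{has the same law as}\ (A,y). \tag{16}$$
Now draw $\xi$ independently, and draw $O$ uniformly among the orthogonal matrices with $Oy=\xi$. We define $\mathbb P$ as the law of $A^O$.

*Step 4) Proof of part a.* Let $s_0=(\mathbf 1-v,\ \|u\|_2\,\xi,\ 0)$. Its middle block is $Ou$, so
$$A^Os_0=A_S\mathbf 1-A_Sv+Fu=A^O\hat s.$$
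By Chernoff's inequality, outside an event of probability $e^{-cj}$, at least $2j$ entries of $v$ equal $1$, $\|v\|_0\le7j$, and $\|T\|\le C$. In that case $\|s_0\|_0\le k$ and $\|\hat s-s_0\|_2\ge\sqrt{2j}\ge n^{1/4}$. Furthermore,
$$\|\mathbf 1-v\|_p\le2k^{1/p},\qquad \|u\|_2\|\xi\|_p\le(V+C\sqrt j)\frac{(2j)^{1/p}}{\sqrt j}\le2^{1/p}(c_1R+C)k^{1/p}.$$
The quantity $\|s_0\|_p$ is at most $2^{1/p}$ times the larger of these two bounds. It is therefore at most $Rk^{1/p}$ when $R_0$ is large enough. This proves part a.

*Step 5) Reduction to the sphere.* Let $f$ have degree at most $D=\lfloor c\lambda^2\rfloor$. For a unit vector $e$, let $\Phi(e)$ be the expectation of $f(A^O)$ when Step 3 is run with $\xi=e$. Then $\mathbb E_{\mathbb P}f=\mathbb E\Phi(\xi)$.

If $\xi$ were uniform on the sphere, $O$ would be Haar distributed and independent of $(A,y)$. It follows from (16) that
$$\Phi(y)=\mathbb E[f(A)\mid y]. \tag{17}$$

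We claim that $\Phi$ is the restriction of a polynomial of degree at most $D$. Let $A^\circ$ be the matrix produced when $\xi=e_1$. Its law is invariant under the orthogonal maps fixing $e_1$. The matrix produced when $\xi=e$ has the law of $(A^\circ)^{O_e}$, for any orthogonal $O_e$ with $O_ee_1=e$.

Each monomial of $f$ is an entry of a tensor product of at most $D$ rows of the middle block, multiplied by a monomial in the other blocks. For $A^\circ$, the expectation of this tensor is invariant under the stabilizer of $e_1$. The first fundamental theorem for the orthogonal group [17] says that its invariant tensors are spanned by products of identity tensors, with indices permuted. Applied on $e_1^\perp$, it shows that our tensor is a linear combination of such products of $e_1$ and $I$. Applying $O_e$ replaces $e_1$ by $e$ and preserves $I$. This proves the claim.

Let $Y$ range over an orthonormal basis of the spherical harmonics of degree $d$, with respect to the uniform probability measure. Put
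$$\psi_d=\sum_Y\big(\mathbb EY(\xi)\big)\,Y,\qquad \Psi(A)=\mathbb E\Big[\sum_{d=1}^D\psi_d(y)\,\Big|\,A\Big].$$
The vector $y$ is uniform, so $\mathbb E\Psi=0$. Expanding $\Phi$ in harmonics and using (17),
$$\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\mathbb E\Big[\Phi(y)\sum_{d=1}^D\psi_d(y)\Big]=\mathbb E_{\mathbb Q}[f\Psi].$$
By the Cauchy–Schwarz inequality, it remains to prove that $\mathbb E\Psi^2\to0$.

*Step 6) Proof of part b.* Given $A$, let $y'$ be an independent copy of $y$, and put $\omega=\langle y,y'\rangle$. As in (16), the law of $(y,y')$ is orthogonally invariant.

We use two classical formulas [18]. Let $P_d$ be the Gegenbauer polynomial for the sphere of $\mathbb R^N$, normalized by $P_d(1)=1$. First, the average of a harmonic $Y$ of degree $d$ over $\{y':\langle y,y'\rangle=\omega\}$ is $P_d(\omega)Y(y)$. Since $y$ is independent of $\omega$, this gives
$$\mathbb E\Psi^2=\sum_{d=1}^D\|\psi_d\|_{L^2}^2\;\mathbb EP_d(\omega). \tag{18}$$
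Second, $P_d(\omega)=\mathbb E_\zeta\big(\omega+\mathrm i\,\zeta\sqrt{1-\omega^2}\big)^d$, where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{N-1}$. Hence
$$|\mathbb EP_d(\omega)|\le\big(\|\omega\|_{L^d}+C\sqrt{d/N}\big)^d. \tag{19}$$

The next two lemmas are proved in Appendices B and C.

**Lemma 3.** *For $1\le d\le N/\ell^2$, we have $\|\psi_d\|_{L^2}^2\le(CN\ell^2/d)^{d/4}$.*

**Lemma 4.** *For $1\le d\le\lambda^2$, we have $\|\omega\|_{L^d}\le C\sqrt d\,\tau$.*

Combining them with (15), (18) and (19), we obtain
$$\mathbb E\Psi^2\le\sum_{d=1}^D\big(Cd\,N\ell^2\tau^4\big)^{d/4}\le\sum_{d=1}^D\Big(\frac{Cd}{\lambda^2}\Big)^{d/4}.$$
If the constant in $D$ is small enough, the $d$th term is at most $2^{-d}$. For each fixed $d$, it tends to zero. The sum therefore tends to zero, which completes the proof of Theorem 3. ∎

*Proof of Corollary 2.* Gaussian hypercontractivity [19] gives $(\mathbb E_{\mathbb Q}f^4)^{1/2}\le3^{\deg f}$. Applying (13) to $f^2$, we get $\mathbb E_{\mathbb P}f^2\le1+\varepsilon_n3^{\deg f}$. Since $f\le0$ on misleading dictionaries, part a gives
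$$\mathbb E_{\mathbb P}f\le\big(1+\varepsilon_n3^{\deg f}\big)^{1/2}e^{-c\lambda\sqrt n/2}.$$
The right side tends to zero, because $\lambda\le k/\sqrt n=o(\sqrt n)$. Now apply (13) to $f$. ∎

## VII. Conclusion

We have shown that the error of a given sparse estimate can be certified well beyond the square-root range known for constants of a Gaussian dictionary. The certificate uses the magnitudes on both sides of the gap in $\hat s$, the partition they select, and a rough bound on a norm of $s_0$. It works up to $k_*/\sqrt{\ln n}$, within a constant factor, and low-degree polynomials fail once $k/k_*\to\infty$. The exponent increases with $p$ until $p=4$, and then stays at $3/4$.

We have treated only $m$ proportional to $n$. The threshold for much wider dictionaries remains open, as does a reduction from a standard hardness assumption.

## VIII. Appendix

### A. Proof of Lemma 2

The first step is the Cauchy–Schwarz and partial transposition argument used for random tensors by Hopkins, Shi and Steurer [20].

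*Step 1) A spectral bound.* Put $H_a=g_ag_a^T-I$ and $\rho=\max_a\|g_a\|_2^2$, so that $H_a^2\preceq\rho\,g_ag_a^T+I$. Let $M$ have blocks $M_{ab}=H_bH_a$ for $a\ne b$, and zero diagonal blocks.

Fix a feasible $Z$ with objective value $Q$. Write $Z_{ab}=\mathbb E_z\,z_az_b^T$ for auxiliary random vectors $z_0,\dots,z_N$. Then
$$Q-j\le\mathbb E_z\Big\langle z_0,\sum_{a\ge1}H_az_a\Big\rangle\le\Big(\sum_{a,b\ge1}\mathbb E_z\,z_a^TH_aH_bz_b\Big)^{1/2}.$$
The diagonal terms sum to at most $\rho Q+j$. Each block of $Z$ is symmetric, so in the other terms $H_aH_b$ may be replaced by its transpose $H_bH_a$. These terms therefore sum to at most $j\|M\|$. Using $\sqrt{\rho Q}\le(\rho+Q)/2$, we obtain
$$\vartheta_j(G)^2\le2j+\rho+2\sqrt{j(1+\|M\|)}. \tag{20}$$

*Step 2) The norm of $M$.* Put $\delta=\max_{a\ne b}\langle g_a,g_b\rangle^2$. Gaussian tail bounds show that the $L^3$ norms of $\rho$, $\delta$ and $\|G\|^2$ are at most $C\bar d$, $C\bar d\ln N$ and $CN$, respectively.

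For $J\subseteq\{1,\dots,N\}$, let $M_J$ keep only the blocks with $a\in J$ and $b\notin J$. The average of $4M_J$ over all $J$ is $M$. It therefore suffices to bound $\mathbb E\|M_J\|^2$ for fixed $J$. Given $(g_b)_{b\notin J}$, the block rows $X_a=[H_bH_a]_{b\notin J}$, $a\in J$, are independent.

For every fixed matrix $W$, we have $\mathbb E\langle H_a,W\rangle^2\le2\|W\|_F^2$. Let $\Gamma=(\langle H_b,H_{b'}\rangle)_{b,b'\notin J}$. For a fixed block vector $t=(t_b)$,
$$\mathbb E_{g_a}\|X_at\|_2^2\le2\sum_{i=1}^d\Big\|\sum_bH_be_it_b^T\Big\|_F^2=2\sum_{b,b'}\Gamma_{bb'}\langle t_b,t_{b'}\rangle\le2\|\Gamma\|\,\|t\|_2^2 .$$
The matrix $\Gamma$ has the same norm as $\sum_b\operatorname{vec}(H_b)\operatorname{vec}(H_b)^T$, and $\|H_b\|_F^2\le\rho^2+d$. Thus (9) gives
$$\mathbb E\|\Gamma\|\le C(N+\bar d^{\,2}\ln N).$$

Next, $X_aX_a^T=\sum_bH_bH_a^2H_b$ and $H_bg_a=\langle g_a,g_b\rangle g_b-g_a$. Consequently,
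$$\|X_a\|^2\le\rho\big(2\delta\|G\|^2+2N\rho\big)+\rho\|G\|^2+N.$$
By Hölder's inequality, $\mathbb E\max_a\|X_a\|^2\le CN\bar d^{\,2}\ln N$.

Applying (9) conditionally to $\sum_aX_a^TX_a$, and then averaging, gives
$$\mathbb E\|M\|^2\le C\big(N^2+N\bar d^{\,2}\ln^2N\big).$$
Together with (20), this proves the lemma. ∎

### B. Proof of Lemma 3

Let $(h_\gamma)$ be the orthonormal Hermite basis on $\mathbb R^N$, and put $b_d=\sum_{|\gamma|=d}(\mathbb Eh_\gamma(z))^2$.

A homogeneous harmonic polynomial of degree $d$ is an eigenfunction of the Ornstein–Uhlenbeck operator with eigenvalue $-d$. It therefore lies in the span of the $h_\gamma$ with $|\gamma|=d$. Its squared Gaussian norm is $N(N+2)\cdots(N+2d-2)\le(3N)^d$ times its squared norm on the sphere. Since $Y(z)=N^{d/2}Y(\xi)$, Bessel's inequality gives
$$\|\psi_d\|_{L^2}^2\le3^d\,b_d.$$

Let $z'$ be an independent copy of $z$, let $0<t\le1/\ell$, and put $s=t/(1-t^2)$. Since $\|z\|_2^2=N$, Mehler's formula [19] gives
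$$\sum_{d\ge0}b_dt^d=(1-t^2)^{-N/2}\,e^{-Nt^2/(1-t^2)}\;\mathbb Ee^{s\langle z,z'\rangle}.$$
The contribution $X$ of one group to $\langle z,z'\rangle$ is symmetric, with $\mathbb EX^2=\ell$ and $|X|\le\ell$. Hence $\mathbb EX^4\le\ell^3$. As $s\ell\le2$,
$$\mathbb Ee^{sX}\le1+s^2\ell/2+s^4\ell^3.$$
The groups are independent, so
$$\ln\sum_db_dt^d\le N\Big[-\tfrac12\ln(1-t^2)-\frac{t^2}{1-t^2}+\frac{s^2}2\Big]+N\ell^2s^4\le CN\ell^2t^4.$$
In the last inequality we used that the terms of order $t^2$ in the bracket cancel.

Choose $t=(d/(N\ell^2))^{1/4}$, which is at most $1/\ell$. Then $b_d\le e^{Cd}(N\ell^2/d)^{d/4}$, as required. ∎

### C. Proof of Lemma 4

Let $v',w'$ be the variables defining $y'$. The range of $T$ is orthogonal to $\ker F$, so
$$|\omega|\le|\langle w,w'\rangle|+V^{-2}|v^TT^TTv'|.$$
The first term has $L^d$ norm at most $C\sqrt{d/(N-n)}\le C\sqrt{d/n}$. Since $|\omega|\le1$, the event $\|T\|>C$ contributes at most $e^{-cn/d}\le C\sqrt{d/n}$ to $\|\omega\|_{L^d}$.

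Now fix $A$ with $\|T\|\le C$. Put $q=T^TTv'$, and let $\Lambda$ be the sum of the $d$ largest magnitudes in $q$. These entries contribute at most $\Lambda$ to $|v^Tq|$, and every other entry has magnitude at most $\Lambda/d$. Bernstein's inequality, applied conditionally on $v'$, gives
$$\big(\mathbb E_v|v^Tq|^d\big)^{1/d}\le C\Big(\sqrt{dj/k}\,\|q\|_2+\Lambda\Big).$$

The variable $\|v'\|_2^2$ is binomial with mean $6j$, and $d\le\lambda^2\le7j$. Hence $\|q\|_2$ has $L^d$ norm at most $C\sqrt j$.

Also, $\Lambda$ is the maximum of $\langle T^TTe,v'\rangle$ over the vectors $e\in\{0,\pm1\}^k$ with at most $d$ nonzero entries. There are at most $(2k+1)^d$ such vectors, and each inner product is sub-Gaussian with parameter $C\sqrt d$. Thus $\|\Lambda\|_{L^d}\le Cd\sqrt{\ln k}$.

Finally, $k\le n/\ln n$ and (14) give $\sqrt{d\ln k}\le\lambda\sqrt{n/k}\le7j/\sqrt k$. Therefore
$$\|v^TT^TTv'\|_{L^d}\le C\sqrt d\,\frac j{\sqrt k},$$
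and the lemma follows from (15). ∎
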